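# Boosting Takes Quadratic Time: The Cost of Filtering on Large Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time of boosting. Given a weak learner which needs $m$ examples to achieve a small edge $\gamma$, standard boosters reach error $\varepsilon$ with about $T=1/\gamma^2$ rounds and $N=m/(\varepsilon\gamma^2)$ examples. Whether they filter or work in batch, they spend time $N\cdot T$ computing example weights. We prove that this product, which is quadratic in the number of rounds, is optimal up to logarithmic factors. We construct a memoryless, distribution-free weak learner for which black-box boosting takes time $\tilde\Omega(m/(\varepsilon\gamma^4))$. The bound holds for every way of combining weak hypotheses once $m$ exceeds $1/\gamma^2$ by a polylogarithmic factor. For $m\ge 1/(\varepsilon\gamma^4)$, it holds for every black-box algorithm, including those which train the weak learner on the test instance.

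The same construction limits the reuse of examples. We show that any booster with $N$ examples and $T$ calls to the weak learner has $N(\varepsilon+T/m)=\tilde\Omega(m/\gamma^2)$. Drawing new examples on every round is therefore nearly optimal unless the number of rounds grows with $m$.

## 1. Introduction

Boosting turns a learner which is slightly better than random guessing into one of arbitrary accuracy. We know how many rounds this takes (Freund, 1995), how many examples (Larsen and Ritzert, 2022), and how far it can be parallelized (da Cunha et al., 2024). On a large dataset, however, examples are plentiful and the scarce resource is time.

Boosting-by-filtering was designed for this situation. In the extended version of their paper on FilterBoost, Bradley and Schapire (2007) observe that filtering saves storage but leaves one cost in place. A batch booster updates $N$ weights on each of $T$ rounds, while a filtering booster weights each example once, using up to $T$ weak hypotheses. Both pay $N\cdot T$. Since $N$ itself grows with $T$, weighting examples can cost far more than training the weak learner.

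This paper shows that the cost belongs to boosting itself. In Section 2, we describe a weak learner, prove that it has edge $\gamma$ on every distribution, and prove that boosting it takes time $\tilde\Omega(m/(\varepsilon\gamma^4))$. This matches the classical upper bound in all three parameters. The proof assumes nothing about how examples are weighted or how weak hypotheses are combined.

In Section 3, we give a tradeoff between examples and rounds, which bears on a question of Blanc et al. (2024). We also extend the time bound to conditional probability estimation and to confidence-rated predictions.

### 1.1 Boosting

We begin with the model. Let $X$ be a finite set of instances and $f:X\to\{-1,+1\}$ an unknown target. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(m/(\varepsilon\gamma))$.

An $(m,\gamma)$ *weak learner* for $f$ is a randomized map WL from sequences of $m$ labeled examples to hypotheses $h:X\to\{-1,+1\}$. For every distribution $D$ on $X$, when given $m$ independent examples $(x,f(x))$ with $x\sim D$, it must achieve $\Pr_D[h(x)\ne f(x)]\le 1/2-\gamma$ with probability at least $0.99$. The weak learner keeps no state between calls and sees $D$ only through its input.

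A *booster* has three operations:

- It may draw a labeled example from the target distribution $D$, at cost 1.
- It may call WL on any $m$ instances with any labels, at cost $m$. It receives an opaque name for the resulting hypothesis.
- It may evaluate a named hypothesis on any instance, at cost 1.

All other computation and storage are free. After training, the booster receives a test instance $x\sim D$ and may perform more operations before predicting $H(x)$. Its *cost* is the worst-case cost of training plus one prediction. It is *correct* if, for every $f$, every $D$ and every $(m,\gamma)$ weak learner for $f$, with probability at least $2/3$ training yields a predictor with $\Pr[H(x)\ne f(x)]\le\varepsilon$.

An *ensemble booster* is one which makes no calls to WL after seeing $x$. This class includes AdaBoost (Freund and Schapire, 1997), FilterBoost, boosting tandems, and boosters which build trees or branching programs. A general booster may also put $x$ into a training set under either label and study the result.

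### 1.2 The Cost of Filtering

The upper bound is classical (Freund, 1995; Schapire and Freund, 2012, Chapter 4). Draw $N$ examples and run AdaBoost with a fixed step size. On each round, give WL $m$ examples resampled from the current weights, and discard the hypothesis if its edge is below $\gamma$. After $T=O(\gamma^{-2}\log N)$ calls, the vote fits the sample with high probability. The vote is built from only $mT$ of the examples, so a compression argument shows that $N=\tilde O(m/(\varepsilon\gamma^2))$ suffices. The total cost is

$$N+mT+NT=\tilde O\!\left(\frac{m}{\varepsilon\gamma^4}\right). \tag{1}$$

A filtering booster which runs for $\tilde O(\gamma^{-2})$ rounds and accepts an $\tilde\Omega(\varepsilon)$ fraction of its examples has the same cost bound.

The last term of (1) exceeds the others by a factor of at least about $1/\gamma^2$, and there are several natural ways to attack it. A filter could estimate each weight from a few hypotheses. It could recycle a small pool of examples whose weights are known, or mix that pool with unweighted examples. It could also abandon voting altogether. We show that in the worst case none of these methods saves more than logarithmic factors.

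### 1.3 Related Work

Freund (1995) proved that boosting needs $\Omega(\gamma^{-2}\log(1/\varepsilon))$ calls to the weak learner. Like his weak learner, ours is an oracle built from the target. Lu et al. (2011) proved a related bound on the queries made by the final predictor in black-box proofs of the hard-core lemma. Larsen and Ritzert (2022) proved that $\Theta(d/(\varepsilon\gamma^2))$ examples are necessary and sufficient at constant confidence, where $d$ is the VC dimension of the weak hypotheses. Karbasi and Larsen (2024), Lyu et al. (2024) and da Cunha et al. (2024) bound the number of parallel rounds. Lower bounds on examples and on rounds cannot simply be multiplied, since a booster need not evaluate every hypothesis on every example.

Blanc et al. (2024) measure sample complexity in terms of $m$, as we do. They prove an $\tilde\Omega(m/\gamma^2)$ bound for weak learners which are only required to work on smooth distributions. Their weak learner adds up many faint votes from its examples, an idea we also use. For distribution-free weak learners they note that $O(m/\gamma)$ examples suffice at constant $\varepsilon$ if computation is unlimited, and they ask whether an efficient booster can match this. Their sample bound therefore cannot hold unconditionally in our setting. Prediction-time oracle calls are also a real option for a learner, as in Daskalakis and Golowich (2024), which is why we allow them.

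Work on faster boosting has exploited extra structure or a different machine. Alon et al. (2021) and Prairie and Tan (2026) reduce the number of calls for special classes. Alafate and Freund (2019) reduce the practical cost of sampling and weighting, and Izdebski and de Wolf (2020) give a quantum speedup. Clarkson et al. (2012) prove time lower bounds for separating a given data matrix. To our knowledge, no published lower bound matches (1).

Three of our tools have close relatives. The repeated trimming in Figure 1 resembles the truncation method of Lyubarskii and Vershynin (2010). The cost of finding rare biased coins was studied by Chandrasekaran and Karp (2014) and Jamieson et al. (2016). Bounding an adaptively chosen statistic by mutual information follows Russo and Zou (2016).

## 2. A Weak Learner Which Is Slow to Boost

Let $\ell=\lceil 400\ln(m/\varepsilon)\rceil$. Throughout the paper we assume

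$$\varepsilon\le 1/400,\qquad \gamma\le \ell^{-2},\qquad m\ge \ell^3/\gamma^2 . \tag{2}$$

The last condition says roughly that the weak learner has enough examples to measure its own edge. Let $X=\{1,\dots,M\}$, and set

$$M=\lfloor (m/\varepsilon)^4\rfloor,\qquad n=\left\lfloor \frac{m}{\ell+1}\right\rfloor,\qquad p=100\varepsilon,\qquad \sigma=80\gamma\ell^2 .$$

Note that $\ell\ge\max\{2000,\,100\ln M\}$, $n\ge m/(2\ell)$, $p\le 1/4$ and $\sigma\le 80$.

The weak learner depends on three independent random objects, which are drawn once and then fixed:

- The target $f$ is uniformly random.
- Each instance $z$ has an independent *type* $\theta_z$. It equals $+1$ or $-1$ with probability $p$ each, and $0$ otherwise.
- The $M\times M$ matrix $A$ is antisymmetric, with independent standard normal entries above the diagonal.

For a vector $c\in\mathbb R^X$ and an instance $z$, define

$$G(c,z)=\frac1{\sqrt n}\sum_u c(u)A(u,z)+\frac{\sigma}{n}\,f(z)\sum_u c(u)f(u)\,(1+\theta_z-\theta_u). \tag{3}$$

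The weak learner is given in Figure 1.

> **Algorithm 1:** WL
>
> **Input:** $m$ labeled examples
> **Output:** $h:X\to\{-1,+1\}$
>
> Split the input into blocks $S_0,\dots,S_\ell$ of $n$ examples, discarding the rest.
> $\Omega_0\leftarrow$ the instances of $X$ which do not occur in $S_0$
>
> **for** $j=1,\dots,\ell$ **do**
> - Delete from $S_j$ the examples whose instances lie outside $\Omega_{j-1}$.
> - If some instance still occurs more than $2\ell$ times, delete all of $S_j$.
> - $c_j(u)\leftarrow$ the sum of the labels given to $u$ in $S_j$
> - $g_j(z)\leftarrow G(c_j,z)+\xi_j(z)$, with new independent standard normals $\xi_j(z)$
> - $\Omega_j\leftarrow\{z\in\Omega_{j-1}:|g_j(z)|\le 10j\ell\}$
>
> For $z\notin\Omega_0$, let $h(z)$ be the first label given to $z$ in $S_0$.
> For $z\in\Omega_0$, let $h(z)$ be an independent random sign. Its mean is $g_\ell(z)/(10\ell^2)$ if $z\in\Omega_\ell$, and $0$ otherwise.

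Figure 1: The weak learner.

The construction rests on a cancellation. Suppose a training instance $u$ and an evaluation instance $z$ come from the same distribution and are correctly labeled. Then $f(u)f(z)A(u,z)$ and $\theta_z-\theta_u$ both have mean zero, whatever the distribution, because they are antisymmetric. What remains of (3) is a positive correlation with $f$. The loop keeps $g_\ell$ bounded. It removes an instance from both roles, so the cancellation survives.

Now consider a test instance $x$ of type $-1$. The part of (3) which reveals $f(x)$ is proportional to the average type of the training instances, which is nearly zero unless the booster selects them by type. Finding one instance of nonzero type takes about $1/(p\sigma^2)$ evaluations. Such an instance contributes a squared signal-to-noise ratio of only $\sigma^2/n$, and reusing it does not help because $A$ is the same on every call. The booster thus needs about $n/\sigma^2$ of these instances, at a total cost of $n/(p\sigma^4)$.

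A general booster could try to cancel the noise $A(u,x)$ by training on $x$ and reading $A(x,u)$. This is slow because a single training instance has weight only about $1/\sqrt n$. We now make these arguments precise.

### 2.1 Analysis: The Edge

Call $A$ *regular* if, for every $k$, each submatrix with at most $k$ rows and at most $k$ columns has operator norm at most $\sqrt{k\ell}$. The proof of the following theorem is in Appendix A.

**Theorem 1** *The matrix $A$ is regular with probability at least $1-1/M$. If it is regular, then for every $f$, $\theta$ and $D$, Algorithm 1 achieves error at most $1/2-\gamma$ with probability at least $1-3/\ell$. In particular, it is an $(m,\gamma)$ weak learner for $f$.*

### 2.2 Analysis: What the Booster Can Learn

We next replace the booster by a player in a Gaussian game. An instance $x$ is drawn uniformly, and we condition on $\theta_x=-1$. The player is told $x$ and every label except $f(x)$, which it must guess. It does not know $A$ or the other types.

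The player adaptively declares at most $K$ vectors $c$, each satisfying $\|c\|_1\le n$ and $|c(x)|\le\kappa$. Interleaved with these, it makes at most $R$ *probes*. A probe names a declared vector $c$ and an instance $z$, and it returns $G(c,z)$ plus a new standard normal. Each declaration may be probed at most once at each instance. The player's *view* $V$ consists of its random coins and the answers.

Fix $x$, $\theta$ and the labels other than $f(x)$, leaving $A$ random. Let $P_+$ and $P_-$ be the laws of $V$ when $f(x)=+1$ and $f(x)=-1$. We measure the player's progress by

$$\Phi=\mathrm E\left[\mathrm{KL}(P_+\,\|\,P_-)\right],$$

where the expectation is over the quantities just fixed.

**Lemma 2** *Suppose a correct booster draws at most $m^3/\varepsilon$ examples and makes at most $T$ calls. Then there is a player with $K\le\ell T$, $\kappa\le2\ell$ and $\Phi\ge1/8$. If the booster has cost $Q$, then $R\le\ell Q$. If it is an ensemble booster with $Q\le m^3/\varepsilon$, we may take $\kappa=0$.*

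**Proof.** Run the booster on Algorithm 1 with $D$ uniform. By Theorem 1, training fails with probability at most $0.34$. The fraction of instances of type $-1$ has mean $p$ and variance at most $p/M$. Hence

$$\Pr[H(x)\ne f(x),\ \theta_x=-1]\le\varepsilon+0.34p+\sqrt{p/M}\le0.36p,$$

so the booster errs with probability at most $0.36$ given $\theta_x=-1$.

The player simulates the booster, generating examples from its own coins and the labels it knows. To simulate a call, it declares $c_1,\dots,c_\ell$ in order. It decides whether an example in $S_j$ lies in $\Omega_{j-1}$ by probing the earlier vectors there, which takes at most $\ell m$ probes per call. An evaluation takes at most $\ell$ probes. All answers and random signs are stored, so no probe is repeated.

The player gives up if $x$ is drawn as an example. For an ensemble booster, it also gives up if $x$ appears in a call. In that case all calls precede the choice of $x$ and involve at most $Q$ instances, so this second event has conditional probability at most $Q/(pM)$. By the choice of $M$, the player gives up with probability below $0.01$. Otherwise the simulation is exact.

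The player therefore errs with probability at most $0.37$. Since $f(x)$ is uniform, the expected total variation distance between $P_+$ and $P_-$ is at least $0.26$. Pinsker's and Jensen's inequalities give $\Phi\ge2(0.26)^2>1/8$. ■

For each declared $c$, form the vector $(c(u)f(u))_{u\ne x}$. Let $\Pi$ be the orthogonal projection onto the span of these vectors, and write $\Pi\theta$ for the projection of $(\theta_u)_{u\ne x}$. Thus $\|\Pi\theta\|^2$ measures how well the player has aligned its training sets with the types.

The next lemma shows that the player needs this alignment, and the one after it shows that alignment is expensive. Their proofs are in Appendices B and C. In both, $\mathrm E_+$ denotes expectation in the game with $f(x)=+1$.

**Lemma 3** *Every player satisfies*

$$\Phi\le\frac{2\sigma^2}{n}\left(1+\frac{2\kappa^2K}{n}\right)\mathrm E_+\|\Pi\theta\|^2+\frac{36\sigma^2\kappa^2R}{n^2}.$$

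**Lemma 4** *Every player satisfies $\mathrm E_+\|\Pi\theta\|^2\le4p\,(K+\ell\sigma^2R)$.*

### 2.3 Analysis: Running Time

Combining these lemmas gives our main result.

**Theorem 5** *There is an absolute constant $c_0>0$ such that the following holds under (2). Every correct ensemble booster has cost*

$$Q\ge\frac{c_0}{\ell^{11}}\cdot\frac{m}{\varepsilon\gamma^4},$$

*and every correct booster has cost*

$$Q\ge\frac{c_0}{\ell^{11}}\cdot\min\left\{\frac{m}{\varepsilon\gamma^4},\ m^2\right\}.$$

*In particular, if $m\ge1/(\varepsilon\gamma^4)$, the optimal cost of black-box boosting is $\tilde\Theta(m/(\varepsilon\gamma^4))$.*

**Proof.** Suppose $Q$ is below the stated bound, with $c_0\le 1$. Since $m\ge\gamma^{-2}$, we have $Q\le m^3/\varepsilon$. Lemma 2 gives a player with $K\le\ell Q/m$, $R\le\ell Q$ and $\Phi\ge1/8$.

Because $m\sigma^2\ge1$, Lemma 4 gives $\mathrm E_+\|\Pi\theta\|^2\le8p\ell^2\sigma^2Q$. Therefore

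$$\frac{2\sigma^2}{n}\,\mathrm E_+\|\Pi\theta\|^2\le\frac{32p\ell^3\sigma^4Q}{m}=O\!\left(\frac{\varepsilon\gamma^4\ell^{11}Q}{m}\right)=O(c_0).$$

For an ensemble booster $\kappa=0$, so Lemma 3 gives $\Phi=O(c_0)$.

For a general booster we have $\kappa\le2\ell$ and $Q\le c_0m^2/\ell^{11}$. Using $\sigma\le80$,

$$\frac{\kappa^2K}{n}\le\frac{8\ell^4Q}{m^2}=O(c_0),\qquad\frac{\sigma^2\kappa^2R}{n^2}=O\!\left(\frac{\ell^5Q}{m^2}\right)=O(c_0).$$

Again Lemma 3 gives $\Phi=O(c_0)$. In both cases a small enough $c_0$ contradicts $\Phi\ge1/8$. The last statement follows from (1). ■

The target distribution in this proof is uniform, so the bound holds even when the booster knows the distribution in advance.

### 2.4 Comparison with Previous Bounds

Figure 2 compares our bounds with earlier ones. At constant $\varepsilon$, charging $m$ for each of Freund's $\Omega(\gamma^{-2})$ calls gives a cost of $m/\gamma^2$. Theorem 5 doubles this exponent of $1/\gamma$. It also shows that the factor $1/\varepsilon$ lost to rejected examples multiplies the whole cost.

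| Resource | Lower bound | Setting | Source |
|---|---|---|---|
| Calls | $\gamma^{-2}\log(1/\varepsilon)$ | black-box boosting | Freund (1995) |
| Examples | $d/(\varepsilon\gamma^2)$ | weak hypotheses of VC dimension $d$ | Larsen and Ritzert (2022) |
| Examples | $m/\gamma^2$ | smooth distributions only, constant $\varepsilon$ | Blanc et al. (2024) |
| Examples | $m/\gamma$ | all distributions, constant $\varepsilon$ | Blanc et al. (2024) |
| Examples | $m/(\varepsilon\gamma^2)$ | all distributions, at most $\varepsilon m$ calls | Theorem 6 |
| Time | $m/(\varepsilon\gamma^4)$ | ensemble boosters | Theorem 5 |
| Time | $m/(\varepsilon\gamma^4)$ | all boosters, $m\ge1/(\varepsilon\gamma^4)$ | Theorem 5 |

Figure 2: Lower bounds for boosting, up to logarithmic factors.

## 3. Extensions

### 3.1 Recycling Examples

A filtering booster uses new examples on every round. In practice one may recycle them, as Bradley and Schapire do, and it is natural to ask how much this can save. The next theorem allows unlimited computation and unlimited evaluations.

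**Theorem 6** *Assume (2). Suppose a correct booster draws at most $N\ge1$ examples and makes at most $T$ calls in training and one prediction. Suppose it applies WL and the weak hypotheses only to the instances it has drawn and to the test instance. Then, for an absolute constant $c_1>0$,*

$$N\left(\varepsilon+\frac Tm\right)\ge\frac{c_1}{\ell^9}\cdot\frac{m}{\gamma^2}.$$

**Proof.** We may assume $N\le m^3/\varepsilon$, since otherwise the claim is immediate. Take the player constructed in Lemma 2, and let it draw its $N$ instances in advance, independently of $\theta$. The range of $\Pi$ is supported on these instances, so $\mathrm E_+\|\Pi\theta\|^2\le2pN$. Each vector is probed at no more than $N+1$ instances, so $R\le2KN$. Lemma 3 now gives

$$\frac18\le\Phi=O\!\left(\frac{\sigma^2N}{n}\left(p+\frac{\kappa^2K}{n}\right)\right)=O\!\left(\frac{\gamma^2\ell^5N}{m}\left(\varepsilon+\frac{\ell^4T}{m}\right)\right).\qquad\blacksquare$$

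At constant $\varepsilon$, a booster with at most $m$ calls thus needs $\tilde\Omega(m/\gamma^2)$ examples. When $1/\gamma$ exceeds a large enough power of $\ell$, a booster with $O(m/\gamma)$ examples needs $\tilde\Omega(m/\gamma)$ calls.

This gives a partial answer to the question of Blanc et al. (2024). A black-box booster whose number of calls is polynomial in $1/\gamma$ and $\log m$ cannot achieve sample overhead $O(1/\gamma)$. The theorem does not rule out boosters whose number of calls is polynomial in $m$.

### 3.2 Conditional Probability Estimation and Other Variants

Thresholding a probability estimate at $1/2$ gives a classifier. Each of its mistakes costs the estimate at least $\ln2$ in log loss and $1/4$ in squared loss, which gives the following.

**Corollary 7** *Theorems 5 and 6 hold for boosters which estimate $\Pr[y=1\mid x]$ with expected log loss at most $\varepsilon\ln2$, or with expected squared loss at most $\varepsilon/4$.*

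**Confidence-rated predictions:** The bounds still hold if each weak hypothesis also reveals the real numbers $g_j(z)$, since the player in Lemma 2 sees them.

**Control of the weak learner's coins:** The bounds also hold if the booster chooses the weak learner's random seed. For each input and each seed in a large finite set, tabulate an independent run of Algorithm 1. There are finitely many inputs and outputs, so as the set grows, the output law under a random seed converges to that of Algorithm 1 on every input. For regular $A$ the table is then an $(m,\gamma)$ weak learner with probability tending to one. Each call either repeats an earlier call or yields an independent run, so Lemma 2 applies as before.

## 4. Concluding Remarks

We have shown that the time $N\cdot T$ which boosters spend on weighting examples is necessary in the worst case, up to logarithmic factors. A substantially faster booster must use something beyond the weak learning guarantee. It might, for example, merge decision stumps so that many can be evaluated at once, or rely on weak hypotheses whose VC dimension is much smaller than $m$.

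Several questions remain open. Our logarithmic factors are large, and we have not tried to optimize them. For boosters which train on the test instance, our bound is tight only when $m\ge1/(\varepsilon\gamma^4)$, and we do not determine the optimal cost for smaller $m$. Finally, it would be interesting to know whether the tradeoff in Theorem 6 can be achieved when the number of calls lies between $m$ and $m/\gamma$.

## Appendix A: Proof of Theorem 1

**Regularity.** For unit vectors $a$ and $b$,

$$a^\top Ab=\sum_{u<z}A(u,z)(a_ub_z-a_zb_u)$$

is normal with mean zero and variance $1-\langle a,b\rangle^2\le1$. The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$, and the norm of a $k\times k$ matrix is at most twice the maximum of its bilinear form on this net. A union bound shows that $A$ is irregular with probability at most

$$\sum_{k\ge1}(9M)^{2k}e^{-k\ell/8}\le1/M.$$

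From now on, fix a regular $A$ and any $f$, $\theta$ and $D$. Taking $k=1$ shows that $|A(u,z)|\le\sqrt\ell$ for all $u,z$.

**Removing heavy instances.** Except with probability $Me^{-\ell}$, every $z$ with $D(z)\ge\ell/n$ occurs in $S_0$. Fix such an $S_0$, so that $D(z)<\ell/n$ on $\Omega_0$. For $E\subseteq\Omega_0$, define

$$a_E(z)=\sqrt n\sum_{u\in E}D(u)f(u)A(u,z).$$

We claim that

$$\sum_{z\in\Omega_0}D(z)\,a_E(z)^2\le2\ell^2D(E). \tag{4}$$

Let $k=\lfloor n/\ell\rfloor\ge n/(2\ell)$. The vector $(kD(z))_{z\in\Omega_0}$ has entries in $[0,1]$ and sum at most $k$. It is therefore a convex combination of indicators of sets of size at most $k$. Let $U$ and $U'$ be independent random sets drawn from this combination, and write $\|\phi\|_D^2=\sum_{z\in\Omega_0}D(z)\phi(z)^2$. For any functions $\phi$ and $\psi$,

$$\begin{aligned}
\sum_{u,z\in\Omega_0}D(u)D(z)\phi(u)A(u,z)\psi(z)
&=\frac1{k^2}\,\mathrm E\left[\phi_U^\top A_{U,U'}\psi_{U'}\right]\\
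&\le\frac{\sqrt{k\ell}}{k^2}\,\mathrm E\|\phi_U\|\;\mathrm E\|\psi_{U'}\|
\le\sqrt{\ell/k}\;\|\phi\|_D\|\psi\|_D .
\end{aligned}$$

Take $\phi$ equal to $f$ on $E$ and zero elsewhere, and take $\psi=a_E$. This gives $\|a_E\|_D^2\le(n\ell/k)D(E)$, which implies (4).

**Concentration of each block.** Let $\tilde g_j$ be the value $g_j$ would have without the rule about repeated instances in step $j$. The block $S_j$ is independent of $\Omega_{j-1}$. Conditional on $\Omega_{j-1}$, we have the following bounds.

- An instance of $\Omega_0$ occurs more than $2\ell$ times in $S_j$ with probability at most $e^{-\ell/3}$, by the Chernoff bound.
- The first term of (3) in $\tilde g_j(z)$ is a sum of $n$ independent terms bounded by $\sqrt{\ell/n}$, and its mean is $a_{\Omega_{j-1}}(z)$. By Hoeffding's inequality, it deviates by more than $\ell$ with probability at most $2e^{-\ell/2}$.
- The second term of (3) has absolute value at most $3\sigma\le240$.
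- We have $|\xi_j(z)|\le\sqrt\ell$ except with probability $2e^{-\ell/2}$.

Take a union bound over $j$ and $z$, and include the choice of $S_0$. Except with probability $e^{-\ell/4}$, for all $j$ and $z$,

$$g_j(z)=\tilde g_j(z),\qquad|g_j(z)-a_{\Omega_{j-1}}(z)|\le2\ell,\qquad|g_j(z)|\le\sqrt{n\ell}+\ell\le m. \tag{5}$$

**Trimming.** Assume (5), and let $E_j=\Omega_{j-1}\setminus\Omega_j$. If $z\in E_1$, then $|a_{\Omega_0}(z)|>8\ell$. If $z\in E_j$ with $j\ge2$, then $|g_j(z)-g_{j-1}(z)|>10\ell$, so

$$|a_{E_{j-1}}(z)|=|a_{\Omega_{j-2}}(z)-a_{\Omega_{j-1}}(z)|>6\ell .$$

Markov's inequality and (4) give $D(E_1)\le1/18$ and $D(E_j)\le D(E_{j-1})/18$. Hence

$$D(E_j)\le18^{-j},\qquad D(\Omega_{\ell-1})\ge D(\Omega_0)-1/17. \tag{6}$$

**The correlation.** Write $\Omega=\Omega_{\ell-1}$ and $Z=\sum_{z\in\Omega}D(z)f(z)\tilde g_\ell(z)$. Condition only on the steps before the last, and let $u_1,\dots,u_n$ be the instances in $S_\ell$. By the antisymmetry of $A$,

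$$Z=\frac1n\sum_{i:\,u_i\in\Omega}\left(-f(u_i)a_\Omega(u_i)+\sigma\sum_{z\in\Omega}D(z)(1+\theta_z-\theta_{u_i})\right)+\sum_{z\in\Omega}D(z)f(z)\xi_\ell(z).$$

Both $f(u)f(z)A(u,z)$ and $\theta_z-\theta_u$ sum to zero against $D(u)D(z)$ on $\Omega\times\Omega$. Using this for the mean and (4) for the variance,

$$\mathrm E[Z]=\sigma D(\Omega)^2,\qquad\mathrm{Var}[Z]\le\frac{4\ell^2+18\sigma^2+\ell}{n}\le\frac{5\ell^2}{n}.$$

By Chebyshev's inequality, $Z/(10\ell^2)\ge8\gamma D(\Omega)^2-\gamma$ except with probability $1/(20n\ell^2\gamma^2)$.

Now consider the correlation $\rho=\sum_zD(z)f(z)h(z)$. When (5) holds, its mean over the final random signs is

$$1-D(\Omega_0)+\frac{Z}{10\ell^2}-\sum_{z\in E_\ell}\frac{D(z)f(z)g_\ell(z)}{10\ell^2}.$$

By (5) and (6), the last sum has absolute value at most $m\,18^{-\ell}\le\gamma$. The variance of $\rho$ over the signs is at most $\sum_{z\in\Omega_0}D(z)^2\le\ell/n$. So $\rho$ is within $\gamma$ of its mean except with probability $\ell/(n\gamma^2)$. Outside all of these events,

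$$\rho\ge1-D(\Omega_0)+8\gamma D(\Omega)^2-3\gamma .$$

If $D(\Omega_0)\le0.9$, this is at least $0.1-3\gamma\ge2\gamma$. Otherwise (6) gives $D(\Omega)^2\ge0.7$, and again $\rho\ge2\gamma$. In either case $h$ has error at most $1/2-\gamma$.

Finally, $n\gamma^2\ge\ell^2/2$ by (2), so the total failure probability is at most $e^{-\ell/4}+1/(10\ell^4)+2/\ell\le3/\ell$. ■

## Appendix B: Proof of Lemma 3

Fix $x$, $\theta$ and the labels other than $s=f(x)$. If the player stops early, pad its view with independent standard normals so that it has exactly $R$ answers. Let $a$ list the entries of $A$ above the diagonal. By (3), the vector of answers is

$$Y=Ba+\mu^s+\xi,$$

where $a$ and $\xi$ are standard normal vectors. Row $i$ of $B$ is determined by probe $i$, and entry $i$ of $\mu^s$ is determined by probe $i$ and $s$. Let $\Delta=\mu^+-\mu^-$.

Each probe is a function of the coins and the earlier answers. Conditioning on these therefore gives the same posterior for $a$ as if the earlier probes had been fixed in advance. Let $C$ be the lower triangular Cholesky factor of $I+BB^\top$. Its first $i$ rows depend only on the first $i$ probes, and under $P_s$ the $i$th coordinate of $C^{-1}(Y-\mu^s)$ is standard normal given the past. So the two conditional laws of $Y_i$ are normal with equal variances, and their means differ by $(C^{-1}\Delta)_i$ standard deviations. The chain rule gives

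$$\mathrm{KL}(P_+\|P_-)=\tfrac12\,\mathrm E_{P_+}\!\left[\Delta^\top(I+BB^\top)^{-1}\Delta\right]. \tag{7}$$

The matrix $[B\ \ I]^\top(I+BB^\top)^{-1}[B\ \ I]$ is an orthogonal projection. Hence, whenever $\Delta=Ba'+e$,

$$\Delta^\top(I+BB^\top)^{-1}\Delta\le\|a'\|^2+\|e\|^2. \tag{8}$$

This inequality is deterministic, so we may choose $a'$ after seeing all the probes.

Since $\theta_x=-1$, the entry of $\Delta$ for a probe $(c,z)$ is

$$-\frac{2\sigma}{n}\sum_{u\ne x}c(u)f(u)\theta_u\quad\text{if }z=x,\qquad\qquad\frac{2\sigma}{n}\,c(x)f(z)(2+\theta_z)\quad\text{if }z\ne x .$$

Let $b=\Pi\theta$. Let $a'$ correspond to the antisymmetric matrix whose only nonzero entries are

$$A'(u,x)=-A'(x,u)=-\frac{2\sigma}{\sqrt n}\,f(u)b_u\qquad(u\ne x).$$

Then $\|a'\|^2=4\sigma^2\|b\|^2/n$. For a probe at $x$, the residual $e=\Delta-Ba'$ is zero, because $(c(u)f(u))_{u\ne x}$ lies in the range of $\Pi$. For a probe at $z\ne x$, the residual is

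$$\frac{2\sigma}{n}\,c(x)f(z)(2+\theta_z-b_z),$$

whose square is at most $4\sigma^2\kappa^2(18+2b_z^2)/n^2$. Each instance is probed at most $K$ times, so

$$\|e\|^2\le\frac{4\sigma^2\kappa^2}{n^2}\left(18R+2K\|b\|^2\right).$$

Substituting into (8) and (7), and averaging over the fixed quantities, completes the proof. ■

## Appendix C: Proof of Lemma 4

Fix $x$ and $f$, with $f(x)=+1$. In this appendix $\theta$ denotes the independent types $(\theta_u)_{u\ne x}$. We first bound $\mathrm E\|\Pi\theta\|^2$ by the mutual information $I(\theta;V)$, and then bound that information.

**From alignment to information.** Let $\Pi$ be any fixed projection of rank at most $K$. Condition on the support $U$ of $\theta$, so that the nonzero types are independent signs. For a standard normal vector $w$,

$$\mathrm E\left[e^{\|\Pi\theta\|^2/4}\,\middle|\,U\right]
=\mathrm E\left[e^{\langle\Pi w,\theta\rangle/\sqrt2}\,\middle|\,U\right]
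\le\mathrm E_w\left[e^{\|(\Pi w)_U\|^2/4}\right]
=\prod_i(1-\lambda_i/2)^{-1/2},$$

where the $\lambda_i\in[0,1]$ are the eigenvalues of $\Pi_{U,U}$. Since $(1-\lambda/2)^{-1/2}\le2^{\lambda/2}$ on $[0,1]$, the product is at most $\prod_{u\in U}2^{\Pi_{uu}/2}$. Averaging over $U$ gives

$$\mathrm E\,e^{\|\Pi\theta\|^2/4}\le\prod_u\left(1+2p\,(2^{\Pi_{uu}/2}-1)\right)\le e^{2p(\sqrt2-1)K}\le e^{pK}.$$

The player's projection is a function of $V$. We use the Donsker–Varadhan inequality $\mathrm E_P[F]\le\mathrm{KL}(P\|P')+\ln\mathrm E_{P'}[e^F]$, with $P$ the joint law of $(\theta,V)$ and $P'$ the product of its marginals. This yields

$$\mathrm E\|\Pi\theta\|^2\le4\,I(\theta;V)+4pK. \tag{9}$$

**Information about one type.** Because $A$ and the types are all independent,

$$I(\theta;V)\le I(\theta;V\mid A)\le\sum_{u\ne x}I(\theta_u;V\mid A,\theta_{-u}), \tag{10}$$

where $\theta_{-u}$ denotes the other types.

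Fix $u$, $A$ and $\theta_{-u}$. Let $L_a$ be the law of $V$ when $\theta_u=a$. These laws are mutually absolutely continuous. Put $r_a=dL_a/dL_0$ and $\bar r=1-2p+pr_1+pr_{-1}$, and define the nonnegative functions

$$\varphi(r)=r\ln r-r+1,\qquad\chi(r)=r-1-\ln r .$$

The information between $\theta_u$ and $V$ equals $\mathrm E_{L_0}[\iota]$, where

$$\iota=p\,\varphi(r_1)+p\,\varphi(r_{-1})-\varphi(\bar r).$$

We claim that, pointwise,

$$\iota\le9p\ln(1/p)\,\big(\chi(r_1)+\chi(r_{-1})\big). \tag{11}$$

Suppose first that $r_1,r_{-1}\le1/p$. For $r\le1$ we have $\varphi(r)\le\chi(r)$, since both functions vanish with their derivatives at $1$ and $\varphi''\le\chi''$ on $(0,1]$. For $r=e^v\ge1$,

$$(1+v)\chi(r)-\varphi(r)=2e^v-2-2v-v^2\ge0 .$$

Thus $\varphi(r_a)\le(1+\ln(1/p))\chi(r_a)$ for both $a$, which gives (11).

Suppose instead that $r=\max\{r_1,r_{-1}\}>1/p\ge4$. The quantity $\iota/\bar r$ is the divergence of the posterior of $\theta_u$ from its prior, which is at most $\ln(1/p)$. Also $\bar r\le3pr$ and $r\le3\chi(r)$. Hence $\iota\le9p\ln(1/p)\chi(r)$, and (11) holds in this case too.

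Since $\mathrm E_{L_0}[\chi(r_a)]=\mathrm{KL}(L_0\|L_a)$, the information about $\theta_u$ is at most

$$9p\ln(1/p)\,\big(\mathrm{KL}(L_0\|L_1)+\mathrm{KL}(L_0\|L_{-1})\big). \tag{12}$$

**Summing over instances.** Given $A$ and $\theta$, the answer to a probe $(c,z)$ is normal with variance one and mean $G(c,z)$. This mean is affine in $\theta$. By (3), its gradient has Euclidean norm at most $(\sigma/n)(\|c\|_1+\|c\|_2)\le2\sigma$.

Let $w_i$ be this gradient for probe $i$. By the chain rule, the sum of the two divergences in (12) equals $\mathrm E_{L_0}\sum_iw_i(u)^2$. Averaging over $A$ and $\theta_{-u}$ turns this into

$$\mathrm E\left[\sum_iw_i(u)^2\,\middle|\,\theta_u=0\right]\le2\,\mathrm E\sum_iw_i(u)^2,$$

where we used $\Pr[\theta_u=0]\ge1/2$. The right side sums over $u$ to at most $8\sigma^2R$. Now (10) and (12) give

$$I(\theta;V)\le72\,p\ln(1/p)\,\sigma^2R\le p\ell\sigma^2R .$$

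Substituting into (9) gives the required bound. ■
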